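# Constant-Rate Reed–Muller Codes over the Reals: Stable Decoding up to Erasure Capacity and Efficient Correction of Random Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded computing with Reed–Muller (RM) codes over the real numbers, in which $k$ linear tasks are encoded with the $k$ lowest-degree rows of the $n\times n$ Walsh–Hadamard matrix and sent to $n$ nodes. Let the rate $R=k/n$ be bounded away from $0$ and $1$, let $\delta>0$ be fixed, and let $n$ be large. We prove that if each node responds independently with probability $R+\delta$, then with high probability the resulting linear system has condition number $\Theta(1/\delta)$. This is independent of $n$ and of the same order as for random Gaussian codes. It yields a decoder that works at any fixed gap to capacity and reaches relative error $\eta$ with $O(\delta^{-1}n\log n\log\frac{1}{\delta\eta})$ additions, subtractions, and binary shifts. We then allow a random set of nodes to return arbitrary wrong values. Linear programming corrects a constant fraction of such errors, depending on $\delta$, in addition to the stragglers. Without stragglers, it corrects any fixed fraction below $1/2$ at a sufficiently small positive rate. The results cover every dimension $k$ in the stated ranges, including RM subcodes. They are asymptotic and do not apply to RM codes over $\mathbb F_2$.

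## I. Introduction

A coded computing system splits a linear job into $k$ tasks and gives each of $n$ nodes a linear combination of them, so that the master need not wait for the slowest nodes, called *stragglers* [1]. Since the data are real, a good code has to meet three requirements. The job should be recoverable from little more than $k$ results, the recovery should not amplify rounding errors, and the decoder should be fast.

Soleymani, Jamali, and Mahdavifar [2] approached these requirements with $\pm1$ generator matrices. They proved that random codes of this kind have asymptotically optimal execution time, and they bounded the loss of precision in decoding them. For fast decoding they proposed RM codes over the reals, with a projection-aggregation decoder. Their experiments showed nearly optimal execution time for this decoder at $n\le64$, and they checked its stability numerically. They also observed that it falls behind optimal decoding at larger lengths, and they left open its extension to RM subcodes.

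The question raised by that work is whether RM codes can meet all three requirements as $n$ grows. We show that they can at every constant rate, with a different basis and a different decoder. The method also gives a polynomial-time decoder for a constant fraction of randomly located errors.

### A. Related Work

Binary RM codes achieve the capacity of the erasure channel [3], and Hassani, Kudekar, Mondelli, and Urbanke [4] recently showed that the gap to capacity is $n^{-1/2+o(1)}$. Full rank over $\mathbb F_2$ implies full rank over $\mathbb R$, so these theorems settle the first requirement. They give neither a useful bound on the condition number nor a quasilinear decoder.

For errors, binary RM codes achieve capacity under maximum-likelihood decoding [5]. No polynomial-time decoder is known for a constant fraction of errors at constant rate; see Abbe, Sandon, and Sprumont [6], who obtain one for tensor products of RM codes. At constant rate, the guarantee of Saptharishi, Shpilka, and Volk [7] covers at most $n^{0.82}$ errors.

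Numerical stability has been pursued with Gaussian codes [8], modified polynomial codes [9], [10], and frames [11]. Real polar codes admit fast decoding [12]. Uncertainty principles and sampling thresholds for low-degree polynomials on the cube are studied in [13], [14]. We know of no earlier bound on the condition number of constant-rate RM codes near capacity that is independent of $n$.

General random sampling bounds lose a factor $\log n$ [15], which is more than the total redundancy here. This loss can be avoided for a small fraction of erasures when the coherence, meaning the largest normalized inner product of two columns, is at most $(\log n)^{-1-c}$ [16]. RM codes have coherence of order $(\log n)^{-1/2}$. Coherence of that order is not enough by itself, since a direct sum of codes of length $c\log n$ can have it and still lose an entire block. Results on the limiting spectrum of random subframes [17], [18] allow $o(n)$ exceptional eigenvalues, whereas we must exclude even one near zero.

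Decoding real codes by linear programming is due to Candès and Tao [19]. The closest result to our theorem on errors is that of Chen *et al.* [20], who recover all vectors on a random support of linear size from *randomly chosen* rows of a Hadamard or similar matrix. In an RM code the rows are fixed.

### B. Our Contributions

In the first three items, $R$ is bounded away from $0$ and $1$ and $\delta>0$ is fixed. All statements hold for large $n$, with failure probability $\exp(-\Omega(\log^3n))$.

- If nodes respond independently with probability $R+\delta$, the Walsh generator matrix restricted to them has condition number $\Theta(1/\delta)$ (see Theorem 6).
- A decoder that inverts no matrix reaches relative error $\eta$ in $O(\delta^{-1}n\log n\log\frac1{\delta\eta})$ operations. Under shifted-exponential run times, the normalized waiting time is within $O(\delta)$ of the optimum (see Corollary 8).
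- If each responding node is also faulty independently with probability at most $c\delta^4/\ln(2/\delta)$, a linear program recovers the job exactly, whatever the faulty nodes return (see Theorem 11).
- Without stragglers, the same program tolerates any fixed fault probability below $1/2$ at a sufficiently small positive rate (see Theorem 11).

The main idea is to replace the orthogonal projection onto the code by another matrix of bounded norm that fixes every codeword and has entries of size $O((\log n)^{-20})$. With this matrix, a linear functional that is concentrated on a few nodes can be exchanged for an equivalent one that is spread over many.

Section II describes the model, and Section III proves the basic estimates. Section IV establishes numerical stability. Section V presents the two decoders, and Section VI concludes. The standard tools (T1)–(T5) are stated in the Appendix.

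## II. System Model

Let $n=2^m$, and index the nodes by $\mathcal Q=\{0,1\}^m$. For $\mathcal A\subseteq[m]$, let $\chi_{\mathcal A}(x)=\prod_{i\in\mathcal A}(1-2x_i)$. List the sets $\mathcal A$ by increasing size, breaking ties arbitrarily, and let $\mathbf G\in\{\pm1\}^{k\times n}$ have the first $k$ vectors $\chi_{\mathcal A}$ as its rows. Its row space $\mathcal V$ is the $(n,k)$ *real RM code*.

We call the code *full* if $k=\sum_{i\le r}\binom mi$ for some $r$. It then consists of all polynomials of degree at most $r$ on $\mathcal Q$. Every real RM code lies between two full codes whose rates differ by at most $m^{-1/2}$. Since $\mathbf G\mathbf G^{\mathsf T}=nI$, the orthogonal projection onto $\mathcal V$ is $P=\mathbf G^{\mathsf T}\mathbf G/n$. Its diagonal entries equal $R$.

**Remark 1.** The generator matrix in [2] has rows $2\prod_{i\in\mathcal A}x_i-1$, which span the same space. The change of basis is necessary. In that matrix, the sum of the all-ones row and a row of degree $r$ has norm $2\sqrt{n/2^r}$, so the condition number is at least $2^{(r-1)/2}$ even without stragglers.

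If $\mathbf a\in\mathbb R^k$ lists the results of the uncoded tasks, node $x$ computes $f(x)$, where $f=\mathbf G^{\mathsf T}\mathbf a$. Vector-valued results are treated one coordinate at a time. For a set $S\subseteq\mathcal Q$ of responding nodes, let $D_S$ be the coordinate projection onto $S$, let $\mathbf G_S$ be the corresponding column submatrix, and put
$$\sigma(S)=\min\{\|D_Sf\|:f\in\mathcal V,\ \|f\|=1\}.$$
This quantity does not decrease when $S$ grows or when $\mathcal V$ shrinks. The $k$-th singular value of $\mathbf G_S$ is $\sqrt n\,\sigma(S)$, and for nonempty $S$ the largest lies in $[\sqrt k,\sqrt n]$. Hence the condition number satisfies
$$\sqrt R/\sigma(S)\le\kappa(\mathbf G_S)\le1/\sigma(S).\tag{1}$$
Let $N(S,\theta)$ be the number of eigenvalues smaller than $\theta$ of $PD_SP$, viewed as an operator on $\mathcal V$. Thus $N(S,\theta)=0$ if and only if $\sigma(S)^2\ge\theta$.

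We write $S\sim\mathrm{Ber}(p)$ if $S$ contains each node independently with probability $p$. As in [1], [2], run times are independent, with distribution function $1-e^{-\mu(kt-1)}$ for $t\ge1/k$. The mean time until $j$ nodes have finished is
$$T(j)=\frac1k+\frac1{\mu k}\sum_{i=n-j+1}^n\frac1i.\tag{2}$$
The best average execution time of an $(n,k)$ linear code is $T^{\rm MDS}_{\rm avg}=T(k)$ [2].

Throughout, $\gamma\in(0,1/2)$ and $\delta>0$ are fixed, and $m$ is sufficiently large in terms of the fixed parameters. The positive constants $c,C$ may change from line to line. They depend only on $\gamma$ unless a subscript shows a further dependence. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(m^3)}$. This property survives a union bound over polynomially many (in $n$) events. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, while $\|\cdot\|_q$, $\|\cdot\|_F$, and $\|\cdot\|_{(q)}$ denote the $\ell_q$, Frobenius, and Schatten norms. The standard basis vectors are $e_x$.

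## III. Fundamental Estimates

In this section the code is full, of degree $r$, with $\gamma\le R\le1-\gamma$. We assume $\delta\le\gamma/8$ and take $S\sim\mathrm{Ber}(p)$ with $p=R+\delta$. We first construct the matrix mentioned in the introduction. We then show that few eigenvalues are small and that every single symbol can be estimated stably.

**Lemma 1** (Flat Reproducing Kernel). *There is a symmetric $n\times n$ matrix $B$ such that*
$$Bf=f\ \text{ for all }f\in\mathcal V,\qquad\|B\|\le C,\qquad\max_{x,y}|B_{xy}|\le Cm^{-20}.$$
*Moreover, $|P_{xy}|\le m^{-1/2}$ for $x\ne y$.*

*Proof.* For a function $\phi$ on $\{0,\dots,m\}$, put $B=n^{-1}\sum_{\mathcal A}\phi(|\mathcal A|)\chi_{\mathcal A}\chi_{\mathcal A}^{\mathsf T}$. Its norm is $\max|\phi|$. If $x$ and $y$ are at Hamming distance $d$, then
$$B_{xy}=\binom md^{-1}\sum_{w=0}^m\pi_w\phi(w)K_d(w),\qquad\pi_w=2^{-m}\binom mw.$$
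Here $K_d$ is the Krawtchouk polynomial of degree $d$, and $K_{m-d}(w)=(-1)^wK_d(w)$. This entry occurs $\binom md$ times in each row, so
$$|B_{xy}|\le\|B\|\binom md^{-1/2}.\tag{3}$$

Chebyshev's inequality gives $|r-m/2|\le C\sqrt m$. Let $t_w=(w-r)/\sqrt m$. Set $\phi(w)=1$ for $t_w\le0$ and $\phi(w)=0$ for $t_w>1$. For $0<t_w\le1$ and $w\equiv a\pmod2$, let $\phi(w)=g_a(t_w)$, where $g_0,g_1$ are polynomials of degree less than $40$. We choose them so that
$$\sum_{w\equiv a\ (\mathrm{mod}\ 2)}\pi_w\phi(w)t_w^i=0,\qquad0\le i<40,\quad a\in\{0,1\}.\tag{4}$$

For each $a$, this is a linear system in the coefficients of $g_a$. Its right side is bounded by $C$, because the normalized binomial distribution has bounded moments. Its matrix has entries $\sum\pi_wt_w^{i+j}$, summed over $w\equiv a$ with $0<t_w\le1$. In that range $\pi_w\ge c/\sqrt m$. The matrix therefore dominates, in the semidefinite order, a constant multiple of a Riemann sum for the positive definite matrix $(\int_0^1t^{i+j}dt)_{i,j<40}$. So the system has a solution with $\max|\phi|\le C$.

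Since $\phi=1$ up to degree $r$, the matrix $B$ fixes $\mathcal V$. By (4), $B_{xy}=0$ if $d<40$ or $d>m-40$. The remaining entries are bounded by (3).

Finally, (3) applied to $P$ covers $1\le d\le m-1$. For $d=m$, we have $|P_{xy}|=|\sum_{w\le r}(-1)^w\pi_w|=2^{-m}\binom{m-1}r\le m^{-1/2}$. ∎

We now center the two projections by setting
$$Y=\frac{P-RI}{1-R},\qquad Z=I-\frac{D_S}p.$$
Both have norm at most $1/\gamma$. The matrix $Y$ has zero diagonal and fixes $\mathcal V$. The diagonal entries $Z_u$ of $Z$ are independent and centered. With $s_Y=R/(1-R)$ and $s_Z=(1-p)/p$,
$$Y^2=s_YI+(1-s_Y)Y,\qquad Z^2=s_ZI+(1-s_Z)Z.\tag{5}$$
The gap to capacity enters through
$$\rho:=s_Ys_Z=1-\frac{\delta}{p(1-R)}\le1-\delta.$$
Let $\ell=\lceil(\ln m)^{1/3}\rceil$, so that $C^{\ell^2}=m^{o(1)}$. For a random vector $w$, write $[w]=(\mathbb E\|w\|_4^4)^{1/4}$.

**Lemma 2.** *Let $w_0,h_0,h_1,\dots$ be deterministic vectors, and define*
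$$w_{j+1}=Y(Zw_j-h_j).\tag{6}$$
*Then, for $j\ge1$,*
$$[w_j-\mathbb Ew_j]\le C^j\max_{i<j}[w_i].\tag{7}$$
*Furthermore,*
$$\|\mathbb E\,Z(YZ)^j\|\le m^{-1/5},\qquad0\le j\le2\ell.\tag{8}$$

*Proof.* Put $W_j=(YZ)^jY$. Change one entry $Z_u$ to a number $\tilde Z_u$ of modulus at most $1/\gamma$, and let $\tilde w_j$ be the resulting sequence. Subtracting the two recursions gives
$$w_j-\tilde w_j=(Z_u-\tilde Z_u)\sum_{i<j}\tilde w_i(u)\,W_{j-1-i}e_u.$$
Taking coordinate $u$ and using induction, we get $|\tilde w_j(u)|\le(4/\gamma^2)^j\max_{i\le j}|w_i(u)|$. Therefore
$$|w_j(y)-\tilde w_j(y)|\le C^j\sum_{i,i'<j}|W_{i'}(y,u)|\,|w_i(u)|.\tag{9}$$

The matrix with entries $W_{i'}(y,u)^2$ has row and column sums at most $\|W_{i'}\|^2$, so its norm is at most $\|W_{i'}\|^2$. With $\nabla$ the discrete gradient of (T1), it follows from (9) that
$$\Big(\sum_y|\nabla w_j(y)|^4\Big)^{1/2}\le C^j\sum_{i<j}\|w_i\|_4^2.$$
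Applying (T1) with $q=4$ to each coordinate proves (7).

For (8), take all $h_i=0$, and let $\alpha_j=\max_{i\le j}\max_u[W_ie_u]$. Lemma 1 gives $\alpha_0\le Cm^{-1/4}$. If we choose $\tilde Z_u=0$, then $\tilde w_j$ is independent of $Z_u$, so $\mathbb EZ_u\tilde w_j(u)=0$. By (9) with $y=u$ and the Cauchy–Schwarz inequality,
$$|\mathbb EZ_uw_j(u)|\le C^j\alpha_{j-1}\sum_{i<j}\big(\mathbb Ew_i(u)^2\big)^{1/2}.$$
Square and sum over $u$. Since $w_0$ is arbitrary,
$$\|\mathbb E\,Z(YZ)^j\|\le C^j\alpha_{j-1}\qquad(j\ge1).\tag{10}$$
For $j=0$ the expectation is zero.

Now take $w_0=Ye_u$, so that $w_j=W_je_u$. By (10), $\|\mathbb Ew_j\|_4\le\|\mathbb Ew_j\|\le C^j\alpha_{j-1}$ for $j\ge1$. Together with (7), this gives $\alpha_j\le C^j\alpha_{j-1}$. Hence $\alpha_{2\ell}\le m^{-1/4+o(1)}$, and (8) follows from (10). ∎

**Lemma 3** (Bulk of the Spectrum). *We have $\mathbb EN(S,\delta^2/2)\le n(\ln m)^{-20}$. Also, $\sigma(S)\le2\delta/\gamma$ w.o.p.*

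*Proof.* For $j\le\ell$, use (5) to write $P((I-D_S)P)^j$ as $a_jI$ plus a linear combination of nonempty words in which $Y$ and $Z$ alternate. The absolute values of the coefficients sum to at most $C^{j+1}$. The word $Y$ has trace zero. Every other word is $Z(YZ)^i$ with $i<j$, possibly multiplied by $Y$ on either side, and (8) applies to it.

The same expansion holds for two free projections of traces $R$ and $p$. For them, every nonempty alternating word has trace zero. This identifies $a_j$ in terms of the measure $\nu$ of (T5), and we obtain
$$\Big|\frac1n\mathbb E\operatorname{tr}P((I-D_S)P)^j-R\int(1-t)^j\,d\nu(t)\Big|\le m^{-1/6}.\tag{11}$$

The edges of $\nu$ satisfy $\lambda_-\lambda_+=\delta^2$ and $\gamma^2\le\lambda_+\le1$. Thus $\delta^2\le\lambda_-\le\delta^2/\gamma^2$. Taking $j=\ell$ in (11) gives
$$\frac{\mathbb EN(S,\delta^2/2)}n\le\frac{(1-\delta^2)^\ell+m^{-1/6}}{(1-\delta^2/2)^\ell}\le e^{-\delta^2\ell/2}+2^\ell m^{-1/6}\le(\ln m)^{-20}.$$

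Next, $\nu([0,2\delta^2/\gamma^2])\ge c_\delta$. Approximating a continuous cutoff function uniformly by a polynomial and using (11), we get $\mathbb EN(S,4\delta^2/\gamma^2)\ge c_\delta n$. Changing the status of one node is a rank-one perturbation, so $|\nabla N|\le\sqrt n$. By (T1), $N(S,4\delta^2/\gamma^2)>0$ w.o.p. ∎

The next proof builds an estimator by repeatedly correcting its own residual. The idea comes from the golfing scheme of Gross [21], but here every round uses the same sample.

**Lemma 4** (Stable Estimation of Each Symbol). *W.o.p., all $x\in\mathcal Q$ and $f\in\mathcal V$ satisfy*
$$|f(x)|\le C\delta^{-1/2}\|D_Sf\|+\delta^2\|f\|.\tag{12}$$

*Proof.* Fix $x$ and let $b=Be_x$. Then $f(x)=\langle b,f\rangle$ on $\mathcal V$, with $\|b\|\le C$ and $\|b\|_4\le Cm^{-10}$. Run (6) with $w_0=b$ and $h_j=\mathbb EZw_j$. Since $\mathbb Ew_j=0$ for $j\ge1$, (7) gives
$$[w_j]\le m^{-10+o(1)},\qquad j\le\ell.\tag{13}$$

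Let $v_j=(YZ)^jb$. Then $w_j=v_j-\sum_{i<j}W_{j-1-i}h_i$. We have $h_0=0$, and (8) gives $\|h_j\|\le Cm^{-1/5}+C^j\max_{i<j}\|h_i\|$. By induction, $\|h_j\|$ and $\|w_j-v_j\|$ are at most $m^{-1/5+o(1)}$ for $j\le\ell$.

For $1\le i\le j$, the relations (5) give
$$(ZY)^i(YZ)^j=\rho\,(ZY)^{i-1}(YZ)^{j-1}+(1-s_Y)Z(YZ)^{i+j-1}+s_Y(1-s_Z)Z(YZ)^{i+j-2}.$$
Iterate this identity and apply (8) to evaluate $\mathbb E\langle v_i,v_j\rangle$. Replacing $v_i,v_j$ by $w_i,w_j$, we find
$$\big|\mathbb E\langle w_i,w_j\rangle-\mathbf 1_{\{i=j\}}\rho^j\|b\|^2\big|\le m^{-1/6},\qquad0\le i,j\le\ell.\tag{14}$$

Set $v=p^{-1}D_S\sum_{j<\ell}w_j$. By (14), $\mathbb E\|v\|^2\le C/\delta$ and $\mathbb E\|w_\ell\|^2=o(1)$. Since $PY=P$, we have $Pw_j=P(p^{-1}D_Sw_j+h_j+w_{j+1})$. Summing over $j<\ell$ yields
$$P(b-v)=P\Big(w_\ell+\sum_{j<\ell}h_j\Big).$$
These bounds, (13), and Markov's inequality show that, with probability at least $2/3$, the vector $v$ belongs to the deterministic compact set
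$$\mathcal K=\big\{v':\|v'\|\le C\delta^{-1/2},\ \|v'\|_4\le m^{-9},\ \|P(b-v')\|\le\delta^2/2\big\}.$$

To raise this probability, define
$$F(d)=\min_{v'\in\mathcal K}\sum_u(1-d_u)v'(u)^2,\qquad d\in[0,1]^n.$$
This function is concave and $m^{-18}$-Lipschitz. As $v$ is supported on $S$, the median of $F(\mathbf 1_S)$ is zero. By (T2), w.o.p. some $v'\in\mathcal K$ satisfies $\|v'-D_Sv'\|\le m^{-8}$. Now (12) follows from
$$f(x)=\langle v',D_Sf\rangle+\langle v'-D_Sv',f\rangle+\langle P(b-v'),f\rangle.$$
A union bound over $x$ completes the proof. ∎

## IV. Numerical Stability of RM Codes

Lemma 3 still permits $o(n)$ small eigenvalues. In this section we remove them by waiting for two further small batches of nodes. The following lemma describes the effect of one batch.

**Lemma 5.** *There are $\delta_0\in(0,\gamma/8]$ and $c_0\in(0,1)$, depending only on $\gamma$, with the following property. Let the code be full with $\gamma\le R\le1-\gamma$, and fix $\delta\le\delta_0$ and $0<\theta\le\delta^2$. Let $S\sim\mathrm{Ber}(p)$ with $p\ge R+\delta$, and let $S'\sim\mathrm{Ber}(\delta)$ be independent of $S$. If $\mathbb EN(S,\theta)\le\zeta n$ with $\zeta\ge m^{-16}$, then for every integer $q\ge1$,*
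$$\mathbb EN(S\cup S',c_0\theta)\le n\big(C_\delta\,q\,\zeta^{1/4}\big)^{2q}+e^{-\Omega(m^3)}.$$

*Proof.* Let $A=PD_SP$, and let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ in $\mathcal V$ with eigenvalue at most $\theta/2$.

*Step 1: The diagonal of $\Pi$ has small local averages.* We claim that w.o.p.
$$\sum_uB_{xu}^2\Pi_{uu}\le C\zeta\qquad\text{for all }x.\tag{15}$$
Choose a smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,\theta/2]$ and vanishes on $[\theta,\infty)$. Fix $x$, and put
$$\Delta=P\operatorname{diag}\big((B_{xu}^2)_u\big)P,\qquad F(S)=\operatorname{tr}(\Delta\varphi(A)).$$
Then $F$ bounds the left side of (15), and $\|\Delta\|_F\le Cm^{-20}$. Both $P$ and the law of $S$ are invariant under translations of the cube. Hence all diagonal entries of $P\varphi(A)P$ have the same mean, which is at most $\zeta$. It follows that $\mathbb EF\le C\zeta$.

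Changing the status of node $u$ replaces $A$ by $A'=A\pm Pe_ue_u^{\mathsf T}P$. Duhamel's formula
$$e^{\mathrm itA'}-e^{\mathrm itA}=\mathrm it\int_0^1e^{\mathrm i(1-s)tA'}(A'-A)e^{\mathrm istA}\,ds$$
gives
$$\big|\operatorname{tr}\Delta(e^{\mathrm itA'}-e^{\mathrm itA})\big|\le|t|\int_0^1\|\Delta e^{\mathrm istA}Pe_u\|\,ds.$$
The squares of the integrands sum over $u$ to at most $\|\Delta\|_F^2$. Write $\varphi(\lambda)=\int\hat\varphi(t)e^{\mathrm it\lambda}dt$. By Minkowski's inequality,
$$|\nabla F|\le\|\Delta\|_F\int|t\hat\varphi(t)|\,dt\le C_\theta m^{-20}.$$
Now (15) follows from (T1) and $\zeta\ge m^{-16}$.

By monotonicity, (12) also holds w.o.p. Fix a set $S$ that satisfies (12) and (15). All other sets together contribute $e^{-\Omega(m^3)}$ to the expectation in the lemma.

*Step 2: Replacing $\Pi$ by a matrix with small rows.* Let $\Lambda=\{u:\Pi_{uu}>\sqrt\zeta\}$, and define
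$$U=(I-D_\Lambda+BD_\Lambda)\Pi.$$
Then $\|U\|\le C$. Since $B$ is symmetric and fixes $\mathcal V$,
$$U^{\mathsf T}f=\Pi f\qquad\text{for }f\in\mathcal V.\tag{16}$$
By (15), $\|D_\Lambda Be_x\|^2\le C\sqrt\zeta$. Hence each row $U_x=U^{\mathsf T}e_x$ satisfies
$$\|U_x\|\le\mathbf 1_{\{x\notin\Lambda\}}\|\Pi e_x\|+\|D_\Lambda Be_x\|\le C\zeta^{1/4}=:\alpha.$$

*Step 3: Sampling the rows with $S'$.* Let $H=P(\delta^4I+A)^{-1}P$. Then $\|H\|\le\delta^{-4}$, and (12) gives
$$H_{xx}=\max_{0\ne f\in\mathcal V}\frac{f(x)^2}{\delta^4\|f\|^2+\|D_Sf\|^2}\le\frac C\delta.$$
Let $Z'=I-D_{S'}/\delta$. Its diagonal entries $\xi_x$ are independent and centered, with $|\xi_x|\le1/\delta$ and $\mathbb E\xi_x^2\le1/\delta$. In this step, expectations are over $S'$. The matrix $\Xi=U^{\mathsf T}Z'HZ'U$ satisfies
$$\|\mathbb E\Xi\|\le\delta^{-1}\|U\|^2\max_xH_{xx}\le C\delta^{-2}\tag{17}$$
and
$$\Xi-\mathbb E\Xi=\sum_x(\xi_x^2-\mathbb E\xi_x^2)H_{xx}U_xU_x^{\mathsf T}+\sum_{x\ne y}\xi_x\xi_yH_{xy}U_xU_y^{\mathsf T}.$$

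We bound both sums in the norm $(\mathbb E\|\cdot\|_{(2q)}^{2q})^{1/2q}$, using (T3). Since $\sum_x(U_xU_x^{\mathsf T})^2\preceq C\alpha^2I$, the first sum has norm at most $C_\delta\sqrt q\,\alpha n^{1/2q}$.

At the cost of a factor $4$, decoupling replaces the second sum by $\sum_x\xi_xU_xV_x^{\mathsf T}$. Here $V_x=\sum_{y\ne x}\xi'_yH_{xy}U_y$, and $\xi'$ is an independent copy of $\xi$. The $V_x$ are the rows of a matrix of norm at most $C_\delta$. Conditionally on $\xi'$, the two terms in the Khintchine inequality therefore satisfy
$$\Big\|\Big(\sum_x\|U_x\|^2V_xV_x^{\mathsf T}\Big)^{1/2}\Big\|_{(2q)}\le C_\delta\alpha n^{1/2q}$$
and
$$\Big\|\Big(\sum_x\|V_x\|^2U_xU_x^{\mathsf T}\Big)^{1/2}\Big\|_{(2q)}=\big\|\operatorname{diag}(\|V_x\|)\,U\big\|_{(2q)}\le C\Big(\sum_x\|V_x\|^{2q}\Big)^{1/2q}.$$
Applying (T3) once more, to the vector $V_x$, gives
$$\big(\mathbb E\|V_x\|^{2q}\big)^{1/2q}\le C_\delta\sqrt q\Big(\sum_yH_{xy}^2\|U_y\|^2\Big)^{1/2}\le C_\delta\sqrt q\,\alpha.$$
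Let $N'$ be the number of eigenvalues of $\Xi-\mathbb E\Xi$ that exceed $1$. Combining the estimates above,
$$\mathbb EN'\le\mathbb E\operatorname{tr}(\Xi-\mathbb E\Xi)^{2q}\le n(C_\delta q\alpha)^{2q}.\tag{18}$$

*Step 4: Counting the remaining small eigenvalues.* By (17) and Weyl's inequality, $U^{\mathsf T}Z'H^{1/2}$ has at most $N'$ singular values above $C/\delta$. Each $f\in\mathcal V$ equals $H^{1/2}g$ for a unique $g\in\mathcal V$, and $\|g\|^2=\delta^4\|f\|^2+\|D_Sf\|^2$. So on a subspace of codimension at most $N'$ in $\mathcal V$,
$$\|U^{\mathsf T}Z'f\|\le C\delta\|f\|+C\delta^{-1}\|D_Sf\|.$$
By (16), $\Pi f=\delta^{-1}U^{\mathsf T}D_{S'}f+U^{\mathsf T}Z'f$. By the definition of $\Pi$, we also have $\|f-\Pi f\|\le\sqrt{2/\theta}\,\|D_Sf\|$. Since $\theta\le\delta^2$, every $f$ in the subspace satisfies
$$\|f\|\le C\delta\|f\|+C\theta^{-1/2}\|D_{S\cup S'}f\|.$$
The constant here depends only on $\gamma$. Choose $\delta_0$ with $C\delta_0\le1/2$. The min-max principle then gives $N(S\cup S',c_0\theta)\le N'$ for a suitable $c_0$, and (18) finishes the proof. ∎

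**Theorem 6** (Stability up to Capacity). *For every $\gamma\in(0,1/2)$ there are $c,C>0$ such that the following holds for every fixed $\delta>0$ and all $m\ge m_0(\gamma,\delta)$. Consider any $(n,k)$ real RM code with $\gamma\le R\le1-\gamma$ and $R+\delta\le1$, and let $S\sim\mathrm{Ber}(R+\delta)$. Then w.o.p.*
$$\sigma(S)\ge c\delta\qquad\text{and}\qquad\frac c\delta\le\kappa(\mathbf G_S)\le\frac C\delta.$$

*Proof.* First let the code be full and let $\delta\le\delta_0$. Take independent sets $S_0\sim\mathrm{Ber}(R+\delta)$ and $S_1,S_2\sim\mathrm{Ber}(\delta)$. By Lemma 3, we may apply Lemma 5 with $\theta=\delta^2/2$, $\zeta=(\ln m)^{-20}$, and $q=\lceil\ln m\rceil$. This gives
$$\mathbb EN(S_0\cup S_1,c_0\delta^2/2)\le nm^{-16}.$$
A second application, with $\zeta=m^{-16}$ and $q=m^3$, gives
$$\mathbb EN(S_0\cup S_1\cup S_2,c_0^2\delta^2/2)\le n(C_\delta/m)^{2m^3}+e^{-\Omega(m^3)}=e^{-\Omega(m^3)}.$$
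The union is a Bernoulli set with parameter at most $R+3\delta$. Thus a $\mathrm{Ber}(R+3\delta)$ set has $\sigma\ge c_0\delta/2$ w.o.p.

In general, apply this conclusion to the smallest full code containing $\mathcal V$, with $\gamma/2$ in place of $\gamma$ and $\delta'=\min\{\delta/4,\delta_0(\gamma/2)\}$ in place of $\delta$. Since $R+m^{-1/2}+3\delta'\le R+\delta$ and $\delta'\ge c\delta$, monotonicity gives $\sigma(S)\ge c\delta$. The upper bound on $\kappa$ follows from (1).

For the lower bound we may assume $\delta\le\gamma/32$, because $\kappa\ge1$. Apply Lemma 3, with $\gamma/2$ and $2\delta$, to the largest full code contained in $\mathcal V$. Monotonicity gives $\sigma(S)\le8\delta/\gamma$ w.o.p., and (1) applies again. ∎

**Remark 2.** For a Gaussian generator matrix of the same rate, the condition number converges to $(\sqrt{R+\delta}+\sqrt R)^2/\delta$ [22]. RM codes therefore match the Gaussian benchmark up to a factor that depends only on $\gamma$.

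## V. RM-Coded Computing Schemes

We now turn Theorem 6 into algorithms. Section V-A treats stragglers, and Section V-B treats stragglers together with faulty nodes.

### A. Decoding from Stragglers

The master receives $\mathbf y=D_S(\mathbf G^{\mathsf T}\mathbf a+\mathbf z)$, where $\mathbf z$ models rounding at the nodes. Let $\tau\le1/2$ be a power of two. Starting from $\mathbf a_{-1}=\mathbf a_0=0$, the decoder runs Polyak's heavy-ball iteration [23]:
$$\mathbf a_{t+1}=\mathbf a_t+\frac1n\mathbf GD_S(\mathbf y-\mathbf G^{\mathsf T}\mathbf a_t)+(1-\tau)^2(\mathbf a_t-\mathbf a_{t-1}).\tag{19}$$
Multiplication by $\mathbf G$ or $\mathbf G^{\mathsf T}$ is one fast Walsh–Hadamard transform. As $n$ and $\tau$ are powers of two, each step takes $O(n\log n)$ additions, subtractions, and binary shifts. Encoding takes a single transform.

**Proposition 7.** *Suppose that $\sigma(S)\ge\tau$ and that each step of (19) is computed with an additive error of norm at most $\epsilon$. Let $\hat{\mathbf a}$ be the least-squares solution. Then*
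$$\|\hat{\mathbf a}-\mathbf a\|\le\frac{\|\mathbf z\|}{\tau\sqrt n},\qquad\|\mathbf a_t-\hat{\mathbf a}\|\le(2t+1)(1-\tau)^t\|\hat{\mathbf a}\|+\frac\epsilon{\tau^2}.$$

*Proof.* The first bound holds because the $k$-th singular value of $\mathbf G_S$ is at least $\tau\sqrt n$.

Put $\omega=1-\tau$. Along an eigenvector of $\mathbf GD_S\mathbf G^{\mathsf T}/n$ with eigenvalue $\lambda\in[\tau^2,1]$, the error of the exact iteration obeys
$$d_{t+1}=(1+\omega^2-\lambda)d_t-\omega^2d_{t-1}.$$
Since $|1+\omega^2-\lambda|\le2\omega$, both characteristic roots have modulus $\omega$. The solution $u_t$ with $u_{-1}=0$ and $u_0=1$ therefore satisfies $|u_t|\le(t+1)\omega^t$. The initial condition $d_{-1}=d_0$ gives $d_t=(u_t-\omega^2u_{t-1})d_0$, which accounts for the first term. By linearity, the rounding errors add at most $\epsilon\sum_{t\ge0}(t+1)\omega^t=\epsilon/\tau^2$. ∎

**Corollary 8** (Quasilinear Decoding with Nearly Optimal Waiting Time). *Let $\gamma\le R\le1-\gamma$, fix $0<\delta\le\gamma/4$, and let $m\ge m_0(\gamma,\delta)$. Let $S$ be either a $\mathrm{Ber}(p)$ set with $p\ge R+\delta$, or the set of the first $n'=\lceil(R+2\delta)n\rceil$ nodes to finish.*

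*Then w.o.p. Proposition 7 applies with a value $\tau\ge c\delta$ that depends only on $\gamma$ and $\delta$. In particular, in exact arithmetic, (19) recovers every $\mathbf a$ to relative error $\eta\in(0,1)$ in $O(\delta^{-1}n\log n\log\frac1{\delta\eta})$ operations. In the second case, the mean waiting time satisfies*
$$0\le nT(n')-nT^{\rm MDS}_{\rm avg}\le\frac{5\delta}{\mu\gamma^2}.$$

*Proof.* The first $n'$ nodes form a uniformly random set of that size. It can be coupled to contain a $\mathrm{Ber}(R+\delta)$ set except with probability $e^{-2\delta^2n}$. So Theorem 6 applies in both cases, and Proposition 7 gives the number of steps. Finally, by (2),
$$nT(n')-nT(k)\le\frac{n'-k}{\mu R(n-n'+1)}\le\frac{2\delta n+1}{\mu\gamma\cdot\gamma n/2}\le\frac{5\delta}{\mu\gamma^2}.\qquad∎$$

**Remark 3.** The projection-aggregation decoder of [2] cannot achieve this for large $n$. Each of its projected symbols needs all the results in a subcube of dimension $r-1$, and there are at most $3^m$ subcubes. For a fixed response probability $p<1$, the probability that any projected symbol is available is at most $3^mp^{2^{r-1}}$. At constant rate this tends to zero.

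### B. Decoding from Faulty Nodes

Now suppose that each node of $S$ is faulty independently with probability $\beta$, and let $E\subseteq S$ be the set of faulty nodes. The master does not know $E$. It receives $\mathbf y=D_Sf+\mathbf z$, where $\mathbf z$ is any vector supported on $E$, possibly chosen with knowledge of $f$, $S$, and $E$. The decoder solves the linear program
$$\min_{f'\in\mathcal V}\|\mathbf y-D_Sf'\|_1,\tag{20}$$
which takes polynomial time on rational data. It succeeds if
$$\|D_Ed\|_1<\tfrac12\|D_Sd\|_1\qquad\text{for all }0\ne d\in\mathcal V.\tag{21}$$
Indeed, under (21) the objective at $f+d$ is at least $\|\mathbf z\|_1-\|D_Ed\|_1+\|D_{S\setminus E}d\|_1$, which exceeds its value $\|\mathbf z\|_1$ at $f$.

For the next two lemmas, fix a constant $K\ge16$, a set $S\subseteq\mathcal Q$, and a subspace $\mathcal W\subseteq\mathbb R^S$. Assume that some $S\times S$ matrix $M$ satisfies
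$$M^{\mathsf T}f=f\ \text{ on }\mathcal W,\qquad\|M\|\le K,\qquad\max_{x,y}|M_{xy}|\le m^{-16}.\tag{22}$$
Define the seminorm
$$\|v\|_*=\sup\{\langle v,f\rangle:f\in\mathcal W,\ \|f\|_1\le1\}.$$
It satisfies $\|v\|_*\le\|v\|_\infty$ and $\|Mv\|_*=\|v\|_*$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^S$.

**Lemma 9.** *Under (22), w.o.p. over $E$,*
$$\sup\{\|D_Ef\|_1:f\in\mathcal W,\ \|f\|_1\le1\}\le\beta+3\,\mathbb E\|D_Eg\|_*+o(1),$$
*where the expectation is over both $E$ and $g$.*

*Proof.* Denote the supremum by $F$, and let $\varepsilon$ be a vector of independent signs. Symmetrization, the contraction principle in (T4), and Jensen's inequality give
$$\mathbb EF\le\beta+2\,\mathbb E\sup_f\sum_{x\in E}\varepsilon_x|f(x)|\le\beta+2\,\mathbb E\|D_E\varepsilon\|_*\le\beta+\sqrt{2\pi}\,\mathbb E\|D_Eg\|_*.$$
By (22), every admissible $f$ has $\|f\|_\infty\le m^{-16}$, and hence $\|f\|\le m^{-8}$. So $F$ is a convex, $m^{-8}$-Lipschitz function of $\mathbf 1_E$, and (T2) applies. ∎

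Bounding $\|\cdot\|_*$ directly by $\|\cdot\|_\infty$ would lose a factor $\sqrt{\log n}$. We avoid the loss by repeatedly clipping the large coordinates and spreading the excess with $M$. Repeated clipping goes back to Lyubarskii and Vershynin [24]. Their argument needs an uncertainty principle for all sets of some linear size, which fails here because RM codes contain indicators of small subcubes. Gaussian interpolation takes its place.

**Lemma 10.** *Assume (22), and fix $0<s\le1$. If an $S\times S$ matrix $X$ has $\|X\|\le K$ and rows of norm at most $s$, then*
$$\mathbb E\|Xg\|_*\le16s\sqrt{\ln(K/s)}+o(1).$$

*Proof.* Implied constants in this proof may depend on $K$ and $s$. Put
$$s_j=sK^{-j},\qquad\eta_j=8\cdot4^{-j}s\sqrt{\ln(K/s)},\qquad J=\lceil\log_Km\rceil.$$
Let $\mathcal X_j$ be the set of $S\times S$ matrices with norm at most $K^{j+1}$ and rows of norm at most $s_j$. Let $\Gamma_j=\sup_{X\in\mathcal X_j}\mathbb E\|Xg\|_*$. We have to bound $\Gamma_0$.

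Take $j<J$, so that $K^j\le m$, and let $X\in\mathcal X_j$. Apply the function $\psi(t)=\operatorname{sgn}(t)(|t|-\eta_j)_+$ to each coordinate of $Xg$. Then $\|Xg-\psi(Xg)\|_\infty\le\eta_j$ and $\mathbb E\psi(Xg)=0$. The Jacobian of $g\mapsto\psi(Xg)$ is $D_\Lambda X$, where $\Lambda=\{u:|(Xg)_u|>\eta_j\}$. By (T4),
$$\mathbb E\|Xg\|_*\le\eta_j+2\,\mathbb E\|X'g'\|_*,\qquad X'=MD_\Lambda X.\tag{23}$$

We show that $X'\in\mathcal X_{j+1}$ w.o.p. over $g$. Clearly $\|X'\|\le K^{j+2}$. Let $h(t)=\min\{1,(2|t|/\eta_j-1)_+\}$. Row $x$ of $X'$ has norm at most $K^{j+1}F_x(g)$, where
$$F_x(g)=\Big(\sum_uM_{xu}^2\,h((Xg)_u)^2\Big)^{1/2}.$$
We have
$$\frac{\eta_j^2}{16s_j^2}=4(K/4)^{2j}\ln(K/s)\ge(2j+4)\ln(K/s).$$
The Gaussian tail bound therefore gives
$$K^{j+1}\mathbb EF_x\le2K^{j+2}e^{-\eta_j^2/(16s_j^2)}\le2sK^{-j-2}\le s_{j+1}/2.$$
The Lipschitz constant of $F_x$ is at most $2m^{-16}K^{j+1}/\eta_j=O(m^{-14})$. By Gaussian concentration, w.o.p. $K^{j+1}(F_x-\mathbb EF_x)\le O(m^{-11})$ for all $x$. This is less than $s_{j+1}/2$, since $s_{j+1}\ge s/(Km)$. So $X'\in\mathcal X_{j+1}$ w.o.p.

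For every $g$, we also have $\mathbb E_{g'}\|X'g'\|_\infty\le\|X'\|\sqrt{2\ln(2n)}=O(m^{3/2})$. Thus (23) yields
$$\Gamma_j\le\eta_j+2\Gamma_{j+1}+e^{-m}.$$
Finally, $\Gamma_J\le s_J\sqrt{2\ln(2n)}=O(m^{-1/2})$, and $2^J\le2m^{1/4}$ because $K\ge16$. Iterating,
$$\Gamma_0\le\sum_{j\ge0}2^j\eta_j+O(m^{-1/4})=16s\sqrt{\ln(K/s)}+o(1).\qquad∎$$

**Theorem 11** (Correction of a Constant Fraction of Random Errors). *Consider an $(n,k)$ real RM code in either of the following settings.*

*(a) The rate satisfies $\gamma\le R\le1-\gamma$, the gap $\delta>0$ is fixed, $S\sim\mathrm{Ber}(p)$ with $R+\delta\le p\le1$, and $\beta\le c\delta^4/\ln(2/\delta)$. Here $c>0$ depends only on $\gamma$.*

*(b) There are no stragglers, $\beta=1/2-\vartheta$ for a fixed $\vartheta\in(0,1/2)$, and $R\le c'\vartheta^2/\ln(1/\vartheta)$. Here $c'>0$ is an absolute constant.*

*Then, for all sufficiently large $m$, the following holds w.o.p. over $S$ and $E$. For every codeword $f$ and every $\mathbf z$ supported on $E$, the unique solution of (20) is $f$.*

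*Proof.* We verify (21) in each setting.

(a) We first construct a matrix $M$ for the punctured code. Write $S=S_0\cup S'$, where $S'\sim\mathrm{Ber}(\delta/2)$ and $S_0$ is an independent Bernoulli set with parameter at least $R+\delta/2$. By Theorem 6, w.o.p. $\sigma(S_0)\ge c\delta$. On this event, least-squares reconstruction from $S_0$ is an $n\times n$ matrix $L$ with
$$L=LD_{S_0},\qquad Lf=f\ \text{ on }\mathcal V,\qquad\|L\|\le C/\delta.$$
Take $B$ from Lemma 1 for the smallest full code containing $\mathcal V$. Put $Z'=I-2D_{S'}/\delta$ and
$$\tilde M=B\big(2D_{S'}/\delta+Z'L\big).$$
Then $\tilde M=\tilde MD_S$, and $\tilde M$ fixes $\mathcal V$. Its norm is at most $K:=C\delta^{-2}$, where we take $C\ge16$.

The entries of $2BD_{S'}/\delta$ are at most $C_\delta m^{-20}$ in modulus. Given $S_0$, the entry $(BZ'L)_{xy}=\sum_uB_{xu}Z'_uL_{uy}$ is centered, and its discrete gradient is at most $C_\delta m^{-20}$. By (T1), w.o.p. all entries of $\tilde M$ have modulus at most $m^{-16}$. Let $M^{\mathsf T}$ be the $S\times S$ block of $\tilde M$, and let $\mathcal W=\{f|_S:f\in\mathcal V\}$. Then (22) holds. From now on, fix such $S_0$ and $S'$.

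Choose $s=c_1/\sqrt{\ln K}$, with an absolute constant $c_1\le1$ small enough that $16s\sqrt{\ln(K/s)}\le1/12$. For a suitable $c$, the assumption on $\beta$ implies $\beta\le s^2/(2K^2)\le1/512$. Let $X=MD_E$. The squared norm of row $x$ of $X$ is $\sum_{u\in E}M_{xu}^2$. It has mean at most $s^2/2$ and discrete gradient at most $Km^{-16}$. Hence, w.o.p., all rows of $X$ have norm at most $s$.

On that event we apply Lemma 10, and off it we use $\mathbb E\|g\|_\infty=O(\sqrt m)$. This gives
$$\mathbb E\|D_Eg\|_*=\mathbb E\|Xg\|_*\le1/12+o(1).$$
By Lemma 9, w.o.p. $\|D_Ed\|_1\le\frac13\|D_Sd\|_1$ for all $d\in\mathcal V$. Since $\sigma(S)>0$, this implies (21).

(b) Let $R_0=c'\vartheta^2/\ln(1/\vartheta)$, which is at most $1/4$ for small $c'$. Then $\mathcal V$ lies in the full code of degree $\lfloor m/2\rfloor$. The matrix $M=B$ of that code satisfies (22) with $S=\mathcal Q$, $\mathcal W=\mathcal V$, and an absolute constant $K$. The rows of $P$ have norm $\sqrt R\le\sqrt{R_0}$. By Jensen's inequality and Lemma 10,
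$$\mathbb E\|D_Eg\|_*\le\mathbb E\|g\|_*=\mathbb E\|Pg\|_*\le16\sqrt{R_0\ln(K/\sqrt{R_0})}+o(1).$$
For small $c'$, this is at most $\vartheta/6+o(1)$. Lemma 9 then gives $\|D_Ed\|_1\le(1/2-\vartheta/2+o(1))\|d\|_1$ for all $d\in\mathcal V$ w.o.p., which implies (21). ∎

**Remark 4.** The value $1/2$ in (b) cannot be exceeded by any code or decoder. If $\beta\ge1/2$, each faulty node can, with probability $1/(2\beta)$, report the value of a second codeword and otherwise report the true value. The two codewords then produce the same distribution of outputs.

## VI. Conclusions

We have shown that real RM codes of constant rate, written in the Walsh basis, have condition number $\Theta(1/\delta)$ under independent stragglers at every fixed gap $\delta$ to capacity. The codes proposed in [2] thus combine nearly optimal waiting time, numerical stability, and quasilinear decoding. They can also be decoded in polynomial time from a constant fraction of randomly located errors with arbitrary values.

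Our constants, and the lengths from which the bounds hold, are very large, so the theorems give no guarantee at the sizes simulated in [2]. It remains open whether a bound of order $1/\delta$ persists at the polynomially small gaps where full rank is known [4]. We also do not know the exact threshold of the linear program, or whether a constant fraction of errors can be corrected in quasilinear time.

## Appendix: Probabilistic Tools

In this appendix, $C$ is an absolute constant.

**(T1) Moment inequality** [25]. For a real function $F$ of a Bernoulli set $S$, let $|\nabla F|^2=\sum_u(F(S)-F(S\triangle\{u\}))^2$. For $q\ge2$,
$$(\mathbb E|F-\mathbb EF|^q)^{1/q}\le C\sqrt q\,(\mathbb E|\nabla F|^q)^{1/q}.$$
Taking $q=m^3$ shows that if $|\nabla F|\le L$ always, then $|F-\mathbb EF|\le m^2L$ w.o.p.

**(T2) Talagrand's inequality** [26]. Let $F$ be convex or concave and $L$-Lipschitz on $[0,1]^n$. For a Bernoulli set $S$, the variable $F(\mathbf 1_S)$ differs from its median by more than $tL$ with probability at most $4e^{-t^2/16}$. In particular, its mean and median differ by at most $CL$.

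**(T3) Noncommutative Khintchine inequality and decoupling** [27], [28]. Let $\xi_x$ be independent and centered, with $|\xi_x|\le L$. For fixed matrices $A_x$ and every integer $q\ge1$,
$$\Big(\mathbb E\Big\|\sum_x\xi_xA_x\Big\|_{(2q)}^{2q}\Big)^{1/2q}\le CL\sqrt q\,\max\Big\{\Big\|\Big(\sum_xA_xA_x^{\mathsf T}\Big)^{1/2}\Big\|_{(2q)},\ \Big\|\Big(\sum_xA_x^{\mathsf T}A_x\Big)^{1/2}\Big\|_{(2q)}\Big\}.$$
This is the inequality for random signs, combined with symmetrization and contraction. If $\xi'$ is an independent copy of $\xi$ and $\Phi$ is convex, then
$$\mathbb E\,\Phi\Big(\sum_{x\ne y}\xi_x\xi_yA_{xy}\Big)\le\mathbb E\,\Phi\Big(4\sum_{x\ne y}\xi_x\xi'_yA_{xy}\Big).$$

**(T4) Gaussian and Rademacher inequalities** [29], [30]. Let $g,g'$ be independent standard Gaussian vectors. For a Lipschitz map $\Psi$ with Jacobian $\Psi'$ and any seminorm $\|\cdot\|_*$, the Maurey–Pisier inequality states that
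$$\mathbb E\|\Psi(g)-\mathbb E\Psi(g)\|_*\le\frac\pi2\,\mathbb E\|\Psi'(g)g'\|_*.$$
A real $L$-Lipschitz function of $g$ exceeds its mean by more than $tL$ with probability at most $e^{-t^2/2}$. For independent signs $\varepsilon_x$ and any bounded set of vectors $f$, the contraction principle gives
$$\mathbb E\sup_f\sum_x\varepsilon_x|f(x)|\le\mathbb E\sup_f\sum_x\varepsilon_xf(x).$$

**(T5) Free projections** [31]. Let $\mathsf P,\mathsf D$ be free projections with normalized traces $0<R<p<1$. Then $\mathsf P((1-\mathsf D)\mathsf P)^j$ has trace $R\int(1-t)^jd\nu(t)$. The probability measure $\nu$ consists of a possible atom at $1$ and the density
$$\frac{\sqrt{(\lambda_+-t)(t-\lambda_-)}}{2\pi Rt(1-t)}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=\Big(\sqrt{p(1-R)}\pm\sqrt{R(1-p)}\Big)^2.$$
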